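\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathrm{II}}

\begin{document}
\title{Conservation of branch points in hyperbolic plates moving with finite bending dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thin sheets of negative curvature can carry branch points, near which the normal map is many-to-one and extra waves are produced. These defects store no singular energy, and continuous families of isometries can carry them through the material. We prove that they cannot move, split, merge or appear in any motion for which the $L^2$ norm of the rate of bending is integrable in time. This holds for $W^{2,2}$ isometric immersions of any smooth, possibly time dependent, metric of negative curvature. It also holds for $W^{2,2}$ graphs whose Hessian determinant lies between two negative constants, and there $L^2$ cannot be replaced by any $L^q$ with $q<2$. We apply the result to F\"oppl--von K\'arm\'an plates of constant negative curvature with Kelvin--Voigt viscosity. The $n$-wave isometries of Gemmer and Venkataramani, $n\ge3$, are not local minimizers of the bending energy. Nevertheless a disk released near one of them, with energy of the order of the thickness squared and no symmetry imposed, keeps at least $n$ waves for a time that diverges as the thickness and the initial perturbation tend to zero.
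\end{abstract}

\section{Introduction}

\subsection{Non-Euclidean plates and their defects}

A thin sheet that has grown or swollen unevenly is described by a target metric $\mathbf g$ on a bounded planar domain $\D$. Stretching is much more expensive than bending, so the sheet stays close to an isometric immersion of $\mathbf g$. If $\mathbf g$ has negative curvature, every $C^2$ isometric immersion looks like an ordinary saddle near each point. Immersions of finite bending energy can also have points where six or more sectors meet, as in a monkey saddle. These \emph{branch points} generate the periodic shapes of \cite{GV11,GV12} and the hierarchical wrinkles of \cite{SV}. This paper is about whether they can move.

Throughout, $t$ is time and $\tau$ is the dimensionless thickness. We identify $\R^2$ with $\mathbb C$ and write $z=x+iy=re^{i\theta}$. A dot between vectors is the Euclidean inner product, and $B_r(z)$ is an open disk, centered at $0$ if no center is given.

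\subsection{Reduced theories}

\subsubsection{Kirchhoff model}
The configurations are the maps $\mathbf x\in W^{2,2}(\D,\R^3)$ with $D\mathbf x^TD\mathbf x=\mathbf g$, and the energy is quadratic in the second fundamental form $\II$ \cite{LP}. When $\mathbf g$ has negative curvature, Derfner, Kupferman and Maor \cite{DKM} proved that the normal $N$ is continuous and has a negative local degree at every point $P$. We write this degree as $-m(\mathbf x,P)$ and call $m$ the \textbf{multiplicity}. The \textbf{branch points} are the points with $m\ge2$. They form a discrete set.

\subsubsection{F\"oppl--von K\'arm\'an model}
In the small slope (FvK) theory \cite{LMP} the Hessian of the out-of-plane displacement $\eta$ takes the place of $\II$. We call $\eta\in W^{2,2}(\D)$ \textbf{$\Lambda$-hyperbolic} if
\begin{equation}\label{hyp}
-\Lambda^2\le\det D^2\eta\le-1\quad\text{almost everywhere.}
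\end{equation}
The multiplicity $m(\eta,z)$ is minus the local degree of $\nabla\eta$ at $z$; see section 2.

For plates of positive thickness we use the setting of \cite{GV12}. There $\D$ is the unit disk or an annulus $\{r_0<r<1\}$, and a configuration is a pair $(\chi,\eta)\in\mathcal A=W^{1,2}(\D,\R^2)\times W^{2,2}(\D)$. Its strain and energy are
\[
\gamma=D\chi+D\chi^T+\nabla\eta\otimes\nabla\eta-\tfrac13(iz)\otimes(iz),\qquad
\mathcal E_\tau=\int_\D Q(\gamma)+\tau^2\mathcal B[\eta],
\]
where $\mathcal B[\eta]=\int_\D Q(D^2\eta)$, $Q(A)=|A|^2+\frac{\nu}{1-\nu}(\tr A)^2$ and $0\le\nu\le\frac12$. The strain satisfies the compatibility condition
\begin{equation}\label{comp}
\partial_{yy}\gamma_{11}-2\partial_{xy}\gamma_{12}+\partial_{xx}\gamma_{22}=-2(\det D^2\eta+1).
\end{equation}
An \textbf{isometry} is an $\eta$ for which some $\chi$ gives $\gamma=0$. The \textbf{$n$-wave isometry} $\eta_n$ of \cite{GV11} equals $y(x-y\cot\frac\pi n)$ for $0\le\theta\le\pi/n$ and is continued by odd reflections. Its gradient turns through the angle $\pi/n-\pi$ in each of the $2n$ sectors. Its multiplicity is therefore $n-1$ at the origin and $1$ elsewhere.

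\subsubsection{Viscous dynamics}
A Kelvin--Voigt material resists the rate of strain. The corresponding FvK theory, derived from three dimensions by Friedrich and Kru\v z\'\i k \cite{FK}, is a gradient flow of the elastic energy. We use only its energy inequality. By a \textbf{Kelvin--Voigt motion} we mean an absolutely continuous curve in $\mathcal A$ such that, for all $T\ge0$,
\begin{equation}\label{KV}
\mathcal E_\tau(T)+\int_0^T\!\!\int_\D\left[Q(\partial_t\gamma)+\tau^2Q(\partial_tD^2\eta)\right]\le\mathcal E_\tau(0).
\end{equation}
The unit of time is set by the material and does not depend on $\tau$.

\subsection{Motivation and earlier work}

Hyperbolic gel disks show more waves as they are made thinner \cite{KVS}. Gemmer and Venkataramani \cite{GV12} showed that minimizing $\mathcal E_\tau$ cannot account for this, since thin minimizers approach the two-wave saddle. They obtained wavier shapes by minimizing within periodic classes, and they closed by suggesting that a dynamical mechanism, such as a gradient flow, might explain why shapes of higher energy are seen.

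The obvious mechanism would be an energy barrier, but among isometries there is none. The branch point of $\eta_n$ can be translated out of the plate at constant energy (proposition \ref{nobarrier}). For this reason branch points have been regarded as mobile defects. Acharya and Venkataramani \cite{AV} proposed a continuum theory of their motion. Yamamoto et al.\ \cite{Y} described growth and actuation in terms of branch points that enter through the boundary and travel through the material.

The known rigidity results are static. Kirchheim \cite{K} proved that branch points of $W^{2,\infty}$ solutions of $\det D^2\eta=-1$ are isolated. Shearman and Venkataramani \cite{SV} showed, under a bound on the principal curvatures, that a branch point cannot be removed by approximation. Derfner, Kupferman and Maor \cite{DKM} extended both statements to all $W^{2,2}$ isometric immersions. These results protect the topological charge of a defect and place no constraint on its position. We show that the position is conserved as well, once the dissipation is finite.

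\subsection{Structure of paper and main results}

Our main results are two versions of a conservation law. Recall that a curve in $L^2$ is absolutely continuous when it is the integral of a derivative in $L^1(0,T;L^2)$.

\begin{theorem}\label{A}
Let $\eta_t$, $0\le t\le T$, be $\Lambda$-hyperbolic functions on $\D$, and suppose that $t\mapsto D^2\eta_t$ is absolutely continuous in $L^2(\D)$. Then for every $z\in\D$ the multiplicity $m(\eta_t,z)$ does not depend on $t$.
\end{theorem}

\begin{theorem}\label{B}
Let $\mathbf g_t$ be metrics of negative Gaussian curvature, smooth on $[0,T]\times\D$. Let $\mathbf x_t$ be a $W^{2,2}$ isometric immersion of $\mathbf g_t$, and suppose that $t\mapsto\II_t$ is absolutely continuous in $L^2(\D)$. Then for every material point $P\in\D$ the multiplicity $m(\mathbf x_t,P)$ does not depend on $t$.
\end{theorem}

No equation of motion, boundary condition or bound on the principal curvatures is assumed. In theorem \ref{A} the determinant need only be measurable.

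\begin{remark}\label{sharp}
The exponent $2$ in theorem \ref{A} is sharp. The function $\eta=r^2\cos3\theta$ has $\det D^2\eta=-14\cos^23\theta-9\sin^23\theta$ and multiplicity $2$ at the origin. Since $|D^3\eta|\le C/r$, its translates $\eta(z-t)$ have $\partial_tD^2\eta$ bounded in $L^q(\D)$ for every $q<2$, and even in weak $L^2$.
\end{remark}

To state the consequence for thin plates we need a way to count waves on an annulus. If the circle $|z|=r$ contains no branch point, then $\nabla\eta$ is locally injective along it. Its \textbf{wave number} is one minus the winding number of $\theta\mapsto\nabla\eta(re^{i(\theta+\delta)})-\nabla\eta(re^{i\theta})$, for small $\delta>0$. The wave number of $\eta_n$ is $n$.

\begin{theorem}\label{C}
Let $\D$ be the unit disk or an annulus, and let $\tau_k\to0$. Let $(\chi^k,\eta^k):[0,T_k]\to\mathcal A$ be absolutely continuous, with
\[
\sup_t\mathcal E_{\tau_k}(t)\le M\tau_k^2,\qquad\int_0^{T_k}\|\partial_tD^2\eta^k\|_{L^2}\,dt\le M.
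\]
Suppose that $D^2\eta^k(0)\rightharpoonup D^2\eta'$ and $D^2\eta^k(T_k)\rightharpoonup D^2\eta''$ in $L^2$. Then $\eta'$ and $\eta''$ solve $\det D^2\eta=-1$ and have the same branch points with the same multiplicities. They also have the same wave number on every circle $|z|=r$ in $\D$ that avoids these points.
\end{theorem}

\begin{corollary}\label{Dcor}
Let $\D$ be the unit disk, $n\ge3$, $0<r<1$ and $M,T>0$. There is $\delta>0$ with the following property. Consider any Kelvin--Voigt motion with
\[
\tau<\delta,\qquad\mathcal E_\tau(0)\le M\tau^2,\qquad\|\eta(0)-\eta_n\|_{L^2}<\delta.
\]
Then at every time $t\le T$ we have $\mathcal B[\eta(t)]\ge n^2/14$, and after subtraction of a suitable linear function the profile $\theta\mapsto\eta(t,re^{i\theta})$ has at least $n$ crests.
\end{corollary}

The proof rests on the tilted gradients $\nabla\eta+isz$, $|s|<1$. In section 2 we prove a maximum principle for them. In section 3 we deduce that they all branch at the same points, and we prove a H\"older estimate. The position of a branch point can then be read from the difference of two branch values. In section 4 we use this to bound its displacement by the oscillation of the change in $\nabla\eta$. That oscillation just fails to be controlled by the $L^2$ norm of the change in $D^2\eta$. In section 5 we overcome the logarithmic loss by an argument across scales and prove theorems \ref{A} and \ref{B}. Section 6 treats plates of positive thickness, and section 7 discusses what remains open.

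\section{Tilted gradient maps}

\subsection{Normal disks}

Let $\eta$ be $\Lambda$-hyperbolic. For $|s|<1$ put
\[
K=\det D^2\eta,\qquad F_s=\nabla\eta+isz,\qquad p=\partial_y\eta,\qquad p_s=\operatorname{Im}F_s=p+sx.
\]
The device of adding a skew linear map to a gradient is taken from work on developable surfaces \cite{K,Pak}. Condition \eqref{hyp} and the definition of $F_s$ are unaffected by rotations of the axes.

Since $D^2\eta$ is symmetric, $\det DF_s=K+s^2\le s^2-1<0$. Iwaniec and \v Sver\'ak \cite[Theorem 1]{IS} proved that a planar $W^{1,2}$ map $F$ with $\det DF>0$ a.e.\ and $|DF|^2/\det DF\in L^1$ is an orientation preserving homeomorphism followed by a nonconstant holomorphic function. This applies to the complex conjugate of $F_s$. We call a map \textbf{branched} if its conjugate factors in this way.

Suppose a branched map $F$ has local degree $-m$ at $z_0$. Then $z_0$ has arbitrarily small \textbf{normal disks}. These are open neighborhoods $U\Subset\D$ on which
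\[
F-F(z_0)=W^m,
\]
where $W$ is an orientation reversing homeomorphism of $\overline U$ onto a closed disk centered at $0$. For a unit vector $e$, the set $\{e\cdot W^m>0\}$ has $m$ components in $U$, which we call the \textbf{$e$-sectors}. They alternate with the $(-e)$-sectors.

Branched maps are open, so their components obey the maximum principle. The usual length--area argument then gives, for concentric disks $B_r\subset B_R\subset\D$,
\begin{equation}\label{modulus}
\Big(\osc_{B_r}\nabla\eta\Big)^2\le\frac{C}{\log(R/r)}\int_{B_R}|D^2\eta|^2.
\end{equation}
In particular, a family of $\Lambda$-hyperbolic functions that is continuous in $W^{2,2}$ is continuous in $C^1_{\rm loc}$.

The next lemma is a form of Hurwitz's theorem. Its proof extends that of \cite[Proposition 4.3]{DKM}.

\begin{lemma}\label{hurwitz}
Let $U$ be a normal disk for $F$ at a point $z^*$ of local degree $-m$, and let $r>0$ be small enough. The following hold for every branched map $\tilde F$ that is sufficiently close to $F$, uniformly on $\overline U$.
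\begin{enumerate}
\item[(i)] The multiplicities $m_j$ of the branch points of $\tilde F$ in $\overline B_r(z^*)$ satisfy $\sum(m_j-1)=m-1$. These points tend to $z^*$ as $\tilde F\to F$.
\item[(ii)] If there is exactly one such point, it has a normal disk containing $\overline B_r(z^*)$.
\item[(iii)] If $m=1$, then $\tilde F$ is injective on $\overline B_r(z^*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $F(z^*)=0$ and $F(U)=B_{4a}$. Let $U_c$ and $V_c$ be the subsets of $U$ on which $|F|<c$ and $|\tilde F|<c$. Take $r$ with $\overline B_r(z^*)\subset U_a$, and suppose $|\tilde F-F|<\epsilon\le a/4$.

For $3\epsilon\le c\le3a$ the map $\tilde F:V_c\to B_c$ is proper of degree $-m$. Each component of $V_c$ contains a zero of $\tilde F$, and all the zeros lie in the connected set $U_\epsilon\subset V_c$. Hence $V_c$ is connected. It is simply connected by the maximum principle. The Riemann--Hurwitz formula gives $\sum(m_j-1)=m-1$ in $V_c$. Thus all branch points in $V_{3a}$ lie in $V_{3\epsilon}\subset U_{4\epsilon}$. This proves (i) and (iii).

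If there is a single branch point, it has multiplicity $m$, and its image $v$ satisfies $|v|<3\epsilon$. Then $\{z\in U:|\tilde F-v|<2a\}$ is a normal disk containing $U_a$.
\end{proof}

\subsection{A maximum principle for wedges}

The partial Legendre transform turns the Monge--Amp\`ere equation into a wave equation in the variables $(x,p)$. These variables need not be coordinates, but a weak form of the wave equation survives.

\begin{lemma}\label{wave}
Let $\Omega\Subset\D$ be open and $\psi\in C^2(\R^2)$. If $(\nabla\psi)(x,p)$ vanishes on $\partial\Omega$, then
\[
\int_\Omega\left[\psi_{xx}(x,p)+K\psi_{pp}(x,p)\right]dx\,dy=0.
\]
\end{lemma}

\begin{proof}
The functions $\psi_x(x,p)$ and $\psi_p(x,p)$ are continuous, belong to $W^{1,2}(\Omega)$ and vanish on $\partial\Omega$. Hence they belong to $W_0^{1,2}(\Omega)$, and
\begin{align*}
0&=\int_\Omega\partial_x[\psi_x(x,p)]=\int_\Omega(\psi_{xx}+p_x\psi_{xp}),\\
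0&=\int_\Omega\det D\big(\partial_x\eta,\psi_p(x,p)\big)=\int_\Omega(K\psi_{pp}-p_x\psi_{xp}).
\end{align*}
Adding the two identities gives the result.
\end{proof}

\begin{lemma}\label{wedge}
Let $u_j=\alpha_jx+\beta_jp+c_j$, $j=1,2$, with constant coefficients. Assume one of the following:
\begin{enumerate}
\item[(a)] $\beta_1\beta_2>0$ and $|\alpha_j|<|\beta_j|$ for $j=1,2$;
\item[(b)] $\alpha_1\alpha_2>0$ and $|\alpha_j|>\Lambda|\beta_j|$ for $j=1,2$.
\end{enumerate}
Then from each point of $\{u_1>0,\ u_2>0\}$ there is an arc in this set that leaves any given compact subset of $\D$.
\end{lemma}

\begin{proof}
Otherwise some component $\Omega$ of the set has compact closure in $\D$. Apply lemma \ref{wave} with $\psi=(u_1)_+^3(u_2)_+^3$. Writing $a_{jk}=\alpha_j\alpha_k+K\beta_j\beta_k$, we obtain
\[
\int_\Omega\left(6a_{11}u_1u_2^3+18a_{12}u_1^2u_2^2+6a_{22}u_1^3u_2\right)=0.
\]
All the $a_{jk}$ are negative in case (a) and positive in case (b), which is a contradiction.
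\end{proof}

\section{Local structure of hyperbolic graphs}

In the first three statements of this section we translate the point under study to the origin and subtract a linear function, so that $\nabla\eta(0)=0$.

\begin{lemma}\label{rect}
After almost any rotation of the axes, there are arbitrarily small coordinate rectangles $\mathcal R$ around $0$ such that $(x,p)\ne(0,0)$ on $\partial\mathcal R$.
\end{lemma}

\begin{proof}
The conclusion can fail only if $p$ vanishes on an initial segment of one half of the $y$-axis. In that case $\eta=\eta(0)$ on the segment. If this happened for a set of directions of positive measure, then $\{\eta=\eta(0)\}$ would have positive area. But $D^2\eta=0$ almost everywhere on that set, contrary to \eqref{hyp}.
\end{proof}

\begin{lemma}\label{legs}
Let $\sigma,\epsilon>0$ with $|s|+\sigma<1$. Let $S$ be an $e$-sector in a normal disk $U$ for $F_s$ at $0$. There is an arc from $0$ to $\partial U$, with interior in $S$, on which
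\[
e\cdot F_s\ge\sigma|ie\cdot z|-\epsilon.
\]
\end{lemma}

\begin{proof}
Rotate so that $e=i$. Move from $0$ into $S$ along a short arc on which $\sigma|x|\le\epsilon$, ending at a point with $x=\xi$. This point lies in the set $\{p_s>\sigma|x-\xi|\}$, which has the form (a) of lemma \ref{wedge}. Continue in this set until $\partial U$ is reached, and remove any loops.
\end{proof}

We call such an arc a \textbf{leg} of the sector.

\begin{proposition}\label{tilt}
The local degree $-m_s$ of $F_s$ at a given point does not depend on $s\in(-1,1)$.
\end{proposition}

\begin{proof}
It is enough to show that $m_{s'}\ge m_s$ whenever $|s-s'|<\sigma<1-|s|$, since by symmetry $m_s$ is then locally constant. Take normal disks $U$ for $F_s$ and $U'$ for $F_{s'}$, and a rectangle from lemma \ref{rect}, with $\mathcal R\Subset U'\Subset U$.

Let $S_1,\dots,S_{m_s}$ be the components of $\{p_s>0\}$ in $U$. Their legs cross $\partial\mathcal R$. Letting $\epsilon\to0$ gives points $A_j\in\overline S_j\cap\partial\mathcal R$ at which $p_s\ge\sigma|x|$. Since $(x,p)\ne(0,0)$ there, both $p_s$ and $p_{s'}$ are positive at $A_j$. In particular $A_j\in S_j$.

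If $m_{s'}<m_s$, two of these points lie in the same component of $\{p_{s'}>0\}\cap U'$. They are joined there by a path on which $p_{s'}>\epsilon$, for some $\epsilon>0$. With this $\epsilon$, take legs of all the components of $\{p_s<0\}$ in $U$. These legs separate the $S_j$ from one another in $U$, and on them $p_{s'}\le p_s+\sigma|x|\le\epsilon$. The path must cross one of them, which is impossible.
\end{proof}

We shall need a modulus of continuity that is better than \eqref{modulus}. Any H\"older exponent would do.

\begin{proposition}\label{holder}
Let $\eta^*$ be $\Lambda$-hyperbolic on a disk around $z^*$, and let $M>0$. There are $r,C>0$ such that
\[
|\nabla\eta(z)-\nabla\eta(z')|\le C|z-z'|^{1/4},\qquad z,z'\in B_r(z^*),
\]
for every $\Lambda$-hyperbolic $\eta$ on that disk with $\|D^2\eta\|_{L^2}\le M$ that is sufficiently close to $\eta^*$ in $C^1$.
\end{proposition}

\begin{proof}
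Assume $z^*=0$ and $\nabla\eta^*(0)=0$, and apply lemma \ref{rect} to $\eta^*$. There are $h>0$ and $B_r\subset\mathcal R$ such that, for all $\eta$ near $\eta^*$, we have $|x|+|p|>h$ on $\partial\mathcal R$ and $|x|+|p|\le h$ on $B_r$.

Let $z_\pm\in B_r$ lie on a line $x=\xi$, with $p(z_\pm)=c\pm2\delta$ and $\delta>0$. We claim that
\begin{equation}\label{third}
\delta^3\le C\Lambda M^2|z_+-z_-|.
\end{equation}
Put
\[
w(x,p)=\delta^2-(p-c)^2-3\Lambda\delta|x-\xi|.
\]
On the lens $E=\{w>0\}$ of the $(x,p)$-plane we have $|p-c|<\delta$ and $|x-\xi|<\delta/(3\Lambda)$, and hence $|x|+|p|\le h$. Let $\Omega$ be the union of those components of $\{z\in\mathcal R:w(x,p(z))>0\}$ that meet the segment $[z_-,z_+]$. Then $\Omega\Subset\mathcal R$ and $w=0$ on $\partial\Omega$.

\emph{Confinement.} By lemma \ref{wedge}(b) there are two arcs from $z_+$ to $\partial\mathcal R$, one in $\{x>\xi\}$ and one in $\{x<\xi\}$, on which $p+2\Lambda|x-\xi|>c+\frac53\delta$. They avoid $\Omega$. Together they form a cross-cut of $\mathcal R$ that separates the parts of the line $x=\xi$ above and below $z_+$. The same construction applies at $z_-$. Hence $\Omega$ meets this line only inside $[z_-,z_+]$.

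\emph{Upper bound.} Apply lemma \ref{wave} to $\psi=w_+^3$, first replacing $|x-\xi|$ by $\sqrt{(x-\xi)^2+\epsilon^2}$ and then letting $\epsilon\to0$. This gives
\[
\int_\Omega\left[6w\left(9\Lambda^2\delta^2+4K(p-c)^2\right)-6Kw^2\right]=18\Lambda\delta\int_{\Omega\cap\{x=\xi\}}w^2\,dy.
\]
The integrand on the left is at least $30\Lambda^2\delta^2w$, and $w\le\delta^2$. Therefore
\[
\int_\Omega w^2\le\delta^2\int_\Omega w\le\delta^5|z_+-z_-|/\Lambda.
\]

\emph{Lower bound.} The map $(x,p):\Omega\to E$ is proper. Its first component is $x$, so its degree equals the one dimensional degree of $p$ on $\Omega\cap\{x=\xi\}$ at the value $c$. By confinement this is $\pm1$. The map is therefore onto. Integrating along vertical lines, we find
\[
\int_\Omega w|p_y|\ge\int_Ew\,dx\,dp=c_0\delta^4/\Lambda
\]
with an absolute constant $c_0>0$. The Cauchy--Schwarz inequality now gives \eqref{third}.

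We may choose the axes so that lemma \ref{rect} also holds after a further quarter turn. Then, for a smaller $r$, each partial derivative $\partial_j\eta$ is $\frac13$-H\"older in its own direction. Thus $\partial_j\eta$ differs by at most $C\rho^{1/3}$ from the difference quotient of $\eta$ with step $\rho$. Since $\nabla\eta$ is bounded, on $B_{r/4}$ we have
\[
|\partial_j\eta(z)-\partial_j\eta(z')|\le C|z-z'|/\rho+C\rho^{1/3},\qquad0<\rho<r/2.
\]
Choosing $\rho=|z-z'|^{3/4}$ for nearby points and renaming $r$ completes the proof.
\end{proof}

\section{Stability of branch points}

The Hessian near a branch point may be very large and very anisotropic. The next lemma shows that, for well chosen axes, every sector nevertheless reaches a definite height at every scale.

\begin{lemma}\label{high}
For each $m\ge2$ there is $\kappa_m\in(0,1)$ with the following property. Suppose that $m(\eta,0)=m$, that $\nabla\eta(0)=0$, and that both maps $F_{\pm1/4}$ have normal disks at $0$ containing $\overline B_d$. Fix $s\in\{\pm\frac14\}$. Then there is a unit vector $e_0$ such that, for each $e\in\{\pm e_0,\pm ie_0\}$ and each $e$-sector $S$ of $F_s$, some arc in $(S\cup\{0\})\cap\overline B_d$ joins $0$ to a point where $e\cdot F_s\ge\kappa_md$.
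\end{lemma}

\begin{proof}
The scaling $\eta\mapsto\lambda^{-2}\eta(\lambda z)$ preserves \eqref{hyp}, so we may take $d=3$. Write $F=F_s=W^m$ and $F'=F_{-s}$, so that $|F-F'|=|z|/2$. Let $\kappa>0$ be small.

For $\omega\in\R/2\pi m\mathbb Z$ let $\ell_\omega$ be the \emph{ray} $\{\arg W=\omega/m\}$, on which $F=|F|e^{i\omega}$. Let $S_\phi$ be the union of the rays with $|\omega-\phi|<\pi/2$. This is an $e^{i\phi}$-sector. Call $\phi$ \emph{good} if an arc in $(S_\phi\cup\{0\})\cap\overline B_3$ joins $0$ to a point where $e^{i\phi}\cdot F\ge\kappa$. We show that the other angles have outer measure at most $C_m\kappa$. If $C_m\kappa<\pi/2$, there is then a $\phi_0$ for which all the angles $\phi_0+j\pi/2$ are good. The lemma follows with $\kappa_m=\kappa/3$.

\emph{Step 1: exceptional rays.} Let $e^{i\alpha(\omega)}$ be the first point at which $\ell_\omega$ meets the unit circle. Distinct rays meet only at $0$, and $W$ reverses orientation. Hence $\alpha$ lifts to a decreasing function with $\alpha(\omega+2\pi m)=\alpha(\omega)-2\pi$. So $\omega-\alpha(\omega)$ increases at a rate of at least $1$, and by $2\pi(m+1)$ in one period.

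Call $\omega$ \emph{exceptional} if $|\cos(\omega-\alpha(\omega))|\le24\kappa$. The exceptional angles are covered by $2m+2$ intervals of length $24\pi\kappa$. Rays and exceptional angles are defined in the same way for $F'$.

\emph{Step 2: a barrier.} Suppose that $\omega$ is not exceptional. Suppose also that a path in $\overline B_3$ joins $0$ to a point $\zeta\in\ell_\omega$ and satisfies
\begin{equation}\label{thin}
|e^{i\omega}\cdot z|+2|ie^{i\omega}\cdot F|\le24\kappa.
\end{equation}
We claim that the part of $\ell_\omega$ between $0$ and $\zeta$ lies in $B_1$.

Rotate so that $e^{i\omega}=1$. The left side of \eqref{thin} becomes $|x|+2|p_s|$. At $Z=e^{i\alpha(\omega)}$ we have $p_s=0$ and $\varsigma x>24\kappa$ for a sign $\varsigma$. Lemma \ref{wedge}(a) applies to each of the two sets
\[
\{\pm p_s>0,\ \varsigma x\pm2p_s>24\kappa\}.
\]
It gives an arc from $Z$ to the boundary of the normal disk in each of the two sectors adjacent to $\ell_\omega$. The two arcs form a cross-cut that separates $0$ from the part of $\ell_\omega$ beyond $Z$. Since \eqref{thin} fails on the cross-cut, $\zeta$ comes strictly before $Z$ on the ray. This proves the claim. The same argument applies to $F'$.

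\emph{Step 3: following a leg.} Discard those $\phi$ for which $\phi+\pi/2$ is, modulo $\pi$, within $5\kappa$ of an exceptional angle of $F$ or $F'$. They have measure at most $C_m\kappa$. Let $\phi$ be a remaining angle that is not good, and rotate so that $e^{i\phi}=i$.

Take a leg of $S_\phi$ with $\sigma=\frac12$ and $\epsilon=\kappa/2$. Follow it to the first point $\zeta$ at which $|F|=\frac12$ or $|F'|=1$. Such a point exists, because $|z|\le2(|F|+|F'|)$ and the leg leaves $\overline B_3$. Up to $\zeta$ we have $|z|\le3$. Since $\phi$ is not good, up to $\zeta$ we also have
\[
0\le p_s<\kappa,\qquad|x|\le3\kappa,\qquad|p_{-s}|\le3\kappa.
\]

Suppose that $|F'(\zeta)|=1$. Then $\zeta$ lies on a ray of $F'$ with $|\sin\omega|\le3\kappa$, and this ray is not exceptional. On the leg up to $\zeta$ we have $|e^{i\omega}\cdot z|\le12\kappa$ and $|ie^{i\omega}\cdot F'|\le6\kappa$. Step 2 gives $|\zeta|<1$. But $|\zeta|=2|F(\zeta)-F'(\zeta)|\ge1$, so this case does not occur.

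Therefore $|F(\zeta)|=\frac12$, and $\zeta\in\ell_\omega$ with $\pi/2-\pi\kappa<|\omega-\phi|<\pi/2$. Again $\omega$ is not exceptional and \eqref{thin} holds. By step 2 the ray $\ell_\omega$ stays in $B_1$ until $|F|=\frac12$. This ray shows that every $\phi'$ with $|\phi'-\omega|\le\pi/2-\pi\kappa$ is good. So one of the intervals $\phi+[\pi\kappa,1]$ and $\phi-[\pi\kappa,1]$ consists of good angles.

Consider two such angles $\phi$ whose good intervals lie on the same side. If they are within distance $1$ of each other, they are within $\pi\kappa$. Hence these angles also have outer measure at most $C_m\kappa$.
\end{proof}

We now use the principle that a mountain pass value changes by no more than the uniform size of a perturbation. The maps $\Phi_t$ below allow for in-plane motion of the material. In the FvK setting they are the identity.

\begin{proposition}\label{stable}
Let $B\Subset\D$ be a disk, and let $\eta_t$, $t_0\le t\le t_1$, be $\Lambda$-hyperbolic functions that vary continuously in $C^1(\overline B)$. Suppose that $\eta_t$ has a branch point $z_t\in B$, continuous in $t$ and of constant multiplicity $m$. Suppose that its maps $F_{\pm1/4}$ have normal disks at $z_t$ containing $\overline B$.

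Let $\Phi_t:\overline B_d(z_{t_0})\to B$ be jointly continuous, with $\Phi_{t_0}=\mathrm{id}$, and let $0<\epsilon\le\kappa_md/4$. If
\[
\osc\left(\nabla\eta_t\circ\Phi_t-\nabla\eta_{t_0}\right)+\osc\left(\Phi_t-\mathrm{id}\right)\le\epsilon
\]
on $\overline B_d(z_{t_0})$ for all $t$, then $|z_t-\Phi_t(z_{t_0})|\le6\epsilon$ for all $t$.
\end{proposition}

\begin{proof}
Fix $s\in\{\pm\frac14\}$. Let $H_t$ be the map $F_s$ of $\eta_t$ minus its value at $\Phi_t(z_{t_0})$, and let $v_t=H_t(z_t)$ be its branch value. Then $v_{t_0}=0$ and $|H_t\circ\Phi_t-H_{t_0}|\le\epsilon$.

On $[t_0,t_1]\times B$ the function $H_t-v_t$ vanishes only on the curve $(t,z_t)$, and it winds $-m$ times around this curve. It therefore has an $m$-th root $W_t$ that is jointly continuous.

Apply lemma \ref{high} at time $t_0$, and let $e$ be one of its four directions. Since $m\ge2$, there is a path $\Gamma\subset\overline B_d(z_{t_0})$ through $z_{t_0}$ on which $e\cdot H_{t_0}\ge0$, whose endpoints $A_1,A_2$ lie in different $e$-sectors and satisfy $e\cdot H_{t_0}(A_j)\ge4\epsilon$.

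Suppose that $|e\cdot v_t|\le2\epsilon$ on an interval $[t_0,t']$. On this interval $e\cdot(H_t(\Phi_t(A_j))-v_t)\ge\epsilon$. So the two points $W_t(\Phi_t(A_j))$ remain in different components of $\{W\in\mathbb C:e\cdot W^m>0\}$. It follows that $\Gamma$ contains a point at which $e\cdot(H_t\circ\Phi_t-v_t)\le0$. Hence $e\cdot v_t\ge-\epsilon$. The same argument for $-e$ gives $|e\cdot v_t|\le\epsilon$ on $[t_0,t']$. By continuity this bound holds on all of $[t_0,t_1]$.

Thus $|v_t|\le\sqrt2\,\epsilon$ for each of the two values of $s$. The two branch values differ by $\frac i2(z_t-\Phi_t(z_{t_0}))$, which gives the result.
\end{proof}

\section{Conservation of branch points}

\subsection{An estimate across scales}

Let $P$ be a continuous curve in the plane, defined on a compact interval $J$. We call $I=[t_0,t_1]\subset J$ a \textbf{$d$-step} if $|P(t)-P(t_0)|\le d$ on $I$, with equality at $t_1$. We then write $B_I=B_{2d}(P(t_0))$.

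The kernel in the next lemma has $L^2$ norm of order $\sqrt{\log(1/d)}$, so a single step can be cheap. However, the kernel is concentrated at a point that is fixed during the step. The cost of a step is therefore almost orthogonal to the cost of its much shorter substeps, and these costs accumulate.

\begin{lemma}\label{scales}
Let $0\le G\in L^1(J;L^2(\R^2))$ and $c>0$. Suppose that for all small $d$, every $d$-step $I$ admits a point $\zeta$ such that
\begin{equation}\label{cost}
cd\le\int_I\int_{B_I}\frac{G(t,z)}{|z-\zeta|+d^8}\,dx\,dy\,dt.
\end{equation}
Then $P$ is constant.
\end{lemma}

\begin{proof}
Suppose that two points of the curve are at distance $\rho>0$. For a $d$-step put
\[
a(I)=\frac1d\int_I\|G(t)\|_{L^2(B_I)}\,dt,
\]
and let $\lambda(d)$ be the infimum of $a(I)$ over all $d$-steps. For $d\le\rho$ there are at least $\rho/(2d)$ consecutive $d$-steps. Hence, by dominated convergence,
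\begin{equation}\label{lam}
\lambda(d)\le\frac2\rho\int_J\|G(t)\|_{L^2(B_{3d}(P(t)))}\,dt\longrightarrow0\qquad(d\to0).
\end{equation}

Let $d$ be small, and take a $d$-step $I=[t_0,t_1]$ with $a(I)\le c/8$. Let $N>12$ be an integer and $d'=d/N$. For $0\le j<N$, let $I_j$ be the shortest $d'$-step that begins when $|P-P(t_0)|$ first equals $jd'$. These steps lie in $I$ and have disjoint interiors, and $B_{I_j}\subset B_I$.

Discard those $I_j$ whose starting point is at distance less than $3d'$ from $\zeta$. There are at most six. Put $B(t)=B_{I_j}$ if $t$ belongs to a remaining step $I_j$, and $B(t)=\emptyset$ otherwise. Define
\[
X=\frac1d\int_I\|G(t)\|_{L^2(B_I\setminus B(t))}\,dt,\qquad Y=\frac1d\int_I\|G(t)\|_{L^2(B(t))}\,dt.
\]
Minkowski's inequality and the definition of $\lambda$ give
\[
X^2+Y^2\le a(I)^2,\qquad Y\ge(1-6/N)\lambda(d').
\]

On $B(t)$ the kernel in \eqref{cost} is at most $1/d'$, so its $L^2$ norm there is at most $4$. Consequently
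\[
c\le C\sqrt{\log(1/d)}\,X+4Y.
\]
Since $4Y\le c/2$, we get $X^2\ge c_1/\log(1/d)$, with $c_1>0$ independent of $d$ and $N$. Taking the infimum over $I$ yields
\[
\lambda(d)^2\ge\frac{c_1}{\log(1/d)}+\left(1-\frac{12}N\right)\lambda(d/N)^2.
\]
Choose $N=N(d)=\lceil24c_1^{-1}\log(1/d)\rceil$. As $\lambda\le1$ at small scales,
\[
\lambda(d)^2-\lambda(d/N)^2\ge\frac{c_1}{2\log(1/d)}.
\]

Now iterate, with $d_{k+1}=d_k/N(d_k)$. The numbers $L_k=\log(1/d_k)$ satisfy $L_{k+1}\le L_k+C\log L_k$, so $L_k=O(k\log k)$ and $\sum1/L_k=\infty$. The left sides telescope to at most $\lambda(d_0)^2$. This is a contradiction.
\end{proof}

The kernel will arise from the following estimate, in which a subscript denotes the mean over a set. If $I$ is a $d$-step, $u\in W^{1,2}(B_I)$ and $b=B_{d^8}(\zeta)\subset B_I$, then
\begin{equation}\label{riesz}
|u_b-u_{B_I}|\le C\int_{B_I}\frac{|Du(z)|}{|z-\zeta|+d^8}\,dx\,dy.
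\end{equation}
This is the average over $\zeta'\in b$ of the standard bound $|u(\zeta')-u_{B_I}|\le C\int_{B_I}|Du|/|z-\zeta'|$.

\subsection{Hyperbolic graphs}

\begin{proof}[Proof of theorem \ref{A}]
The statement is local. We may work on a disk and subtract affine functions, so that $\eta_t$ is continuous in $W^{2,2}$. By \eqref{modulus} it is then continuous in $C^1_{\rm loc}$.

It suffices to prove, for each $(t^*,z^*)$, that $m(\eta_t,z^*)$ is constant for $t$ near $t^*$. We use induction on $m=m(\eta_{t^*},z^*)$. The case $m=1$ is contained in lemma \ref{hurwitz}. Let $m\ge2$.

\emph{Step 1: the branch point does not split.} Fix a small $r$. By lemma \ref{hurwitz} there is a compact time interval $J$, a neighborhood of $t^*$ in $[0,T]$, during which the branch points in $\overline B_r(z^*)$ stay in $B_{r/2}(z^*)$ and satisfy $\sum(m_j-1)=m-1$. The same lemma, applied at each time, shows that these points with weights $m_j-1$ depend continuously on $t$.

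Let $J'\subset J$ be the set of times at which there is more than one such point. At those times every $m_j$ is less than $m$. By induction, the points and their multiplicities are locally constant in time there. So $J'$ is open in $J$, and by continuity each component of $J'$ is also closed in $J$. Since $t^*\notin J'$, the set $J'$ is empty. There is therefore a single branch point $P(t)$, of multiplicity $m$ and continuous on $J$.

\emph{Step 2: the branch point does not move.} By proposition \ref{tilt}, $P(t)$ is also the only branch point of $F_{\pm1/4}$ in $\overline B_r(z^*)$. If $r$ and then $J$ are small enough, lemma \ref{hurwitz}(ii) supplies the normal disks required in proposition \ref{stable}, with $B=B_r(z^*)$. Proposition \ref{holder} then also applies on $B$, uniformly for $t\in J$.

Let $I=[t_0,t_1]$ be a $d$-step of $P$, with $d$ small. Use proposition \ref{stable} with $\Phi_t=\mathrm{id}$ and $\epsilon=\kappa_md/12$. Its conclusion fails at $t_1$. So for some $t\in I$ the function $u=\nabla\eta_t-\nabla\eta_{t_0}$ has oscillation greater than $\epsilon$ on $\overline B_d(P(t_0))$. At some point $\zeta$ of this disk, $|u(\zeta)-u_{B_I}|\ge\epsilon/2$.

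The H\"older estimate gives $|u(\zeta)-u_b|\le Cd^2$ for $b=B_{d^8}(\zeta)$. Moreover $|Du|\le\int_IG\,dt$, where $G=|\partial_tD^2\eta_t|$. Hence \eqref{riesz} implies \eqref{cost} for small $d$. By lemma \ref{scales}, $P$ is constant.
\end{proof}

\subsection{Isometric immersions}

\begin{proof}[Proof of theorem \ref{B}]
Fix $(t^*,P^*)$ and a disk $D\Subset\D$ centered at $P^*$. After a dilation the curvature of $\mathbf g_t$ is at most $-1$ on $D$. All times below are close to $t^*$.

\emph{Step 1: fixing the rigid motions.} Choose a smooth, positively oriented, $\mathbf g_t$-orthonormal frame $e_1,e_2$, and put $R_t=(D\mathbf x_te_1,D\mathbf x_te_2,N_t)\in SO(3)$. Then $DR_t=R_t\mathsf A_t$. The entries of the skew matrix $\mathsf A_t$ are the connection form of $\mathbf g_t$ and the components of $\II_t$. So $G=1+|\partial_t\mathsf A_t|$ belongs to $L^1(0,T;L^2(D))$.

For two times $t_0<t$ put $O=R_tR_{t_0}^T$ and $\mu=\int_{t_0}^t\|G\|_{L^2(D)}$. Since $DO=R_t(\mathsf A_t-\mathsf A_{t_0})R_{t_0}^T$,
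\begin{equation}\label{DO}
|DO|\le\int_{t_0}^tG.
\end{equation}
By the Poincar\'e inequality, $O$ is within $C\mu$ of a constant rotation $\bar O$ in $W^{1,2}(D)$.

In particular the mean $M_t$ of $R_tR_{t^*}^T$ over $D$ is close to $SO(3)$. Rotate each $\mathbf x_t$ so that $M_t$ is symmetric and positive definite, and translate it so that $\mathbf x_t(P^*)=0$. This changes neither $\II_t$ nor the multiplicities. We have $|M_t-\bar OM_{t_0}|\le C\mu$, and the orthogonal polar factor is Lipschitz near $SO(3)$. Hence $|\bar O-\mathrm{Id}|\le C\mu$, and so
\begin{equation}\label{OI}
\|O-\mathrm{Id}\|_{W^{1,2}(D)}\le C\mu.
\end{equation}

\emph{Step 2: passing to graphs.} We use two facts recorded in \cite[Proposition 3.2 and its proof]{DKM}. First, the Gauss equation holds almost everywhere. Second, by \cite{GHP}, the normal satisfies the estimate \eqref{modulus}, with $N$ in place of $\nabla\eta$, on disks where $\int|DN|^2$ is below a fixed threshold. The family $|DN_t|^2$ is equi-integrable, since $\II_t$ is continuous in $L^2$. Together with \eqref{OI}, this shows that $N_t(P)$ is jointly continuous.

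Take $N_{t^*}(P^*)$ to be vertical, and let $Z_t$ be the horizontal part of $\mathbf x_t$. On a small disk $D'$ around $P^*$, the matrices $DZ_t$ lie in a fixed compact set of matrices of positive determinant, and $\|D^2Z_t\|_{L^2(D')}$ is uniformly small. Let $P,P'$ be close to $P^*$, and let $A$ be the mean of $DZ_t$ over the disk with diameter $[P,P']$. The Poincar\'e and Morrey inequalities show that $A$ is close to that compact set, and that
\[
|Z_t(P)-Z_t(P')-A(P-P')|\le C\|D^2Z_t\|_{L^2(D')}|P-P'|.
\]
So near $P^*$ the maps $Z_t$ are bi-Lipschitz, with a common constant $L$.

Over a fixed disk around $0$ the surfaces are therefore graphs of functions $\eta_t$, with
\[
\nabla\eta_t\circ Z_t=\Psi(N_t),\qquad\Psi(N)=-(N^1,N^2)/N^3.
\]
These functions are bounded in $W^{2,2}$ and vary continuously in $C^1$. By the Gauss equation, $\det D^2\eta_t$ is $(1+|\nabla\eta_t|^2)^2$ times the curvature of $\mathbf g_t$. So they are $\Lambda$-hyperbolic for a fixed $\Lambda$. Also $m(\mathbf x_t,P)=m(\eta_t,Z_t(P))$. By proposition \ref{holder} the normals $N_t$ are uniformly $\frac14$-H\"older near $P^*$.

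\emph{Step 3: the cost of a step.} The induction and step 1 in the proof of theorem \ref{A} apply unchanged in material coordinates. It remains to show that a single branch point $P(t)$ of constant multiplicity $m$ is stationary.

Let $I=[t_0,t_1]$ be a $d$-step of $P$, with $d$ small, and put $P_0=P(t_0)$. Use proposition \ref{stable} with $z_t=Z_t(P(t))$, $\Phi_t=Z_t\circ Z_{t_0}^{-1}$, radius $d/L$ and $\epsilon=\kappa_md/(12L)$. Its conclusion fails, because $|z_{t_1}-\Phi_{t_1}(z_{t_0})|\ge d/L$. So for some $t\in I$,
\begin{equation}\label{oscK}
\osc_{\overline B_d(P_0)}u+\osc_{\overline B_d(P_0)}(Z_t-Z_{t_0})>\epsilon,\qquad u=\Psi(N_t)-\Psi(N_{t_0}).
\end{equation}
By \eqref{OI} and the smoothness of $\mathbf g_t$ we have $\|D(Z_t-Z_{t_0})\|_{L^4}\le C\mu$. Hence the second oscillation is at most $Cd^{1/2}\mu$.

Since $N_t-N_{t_0}=(O-\mathrm{Id})N_{t_0}$, we can write $u=\mathcal L[O-\mathrm{Id}]$, where the linear map $\mathcal L$ is a smooth function of $N_t$ and $N_{t_0}$. Both $u$ and $\mathcal L$ are uniformly $\frac14$-H\"older. For $\zeta\in\overline B_d(P_0)$ and $b=B_{d^8}(\zeta)$ it follows that
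\[
\big|u(\zeta)-\mathcal L(P_0)[O_{B_I}-\mathrm{Id}]\big|\le C|O_b-O_{B_I}|+Cd^{1/4}|O-\mathrm{Id}|_b+Cd^2.
\]
By \eqref{OI} and the embedding $W^{1,2}\subset L^{128}$, the mean $|O-\mathrm{Id}|_b$ is at most $Cd^{-1/8}\mu$. Combining this with \eqref{oscK}, \eqref{riesz} and \eqref{DO}, we find $\zeta\in\overline B_d(P_0)$ such that
\[
cd\le\int_I\int_{B_I}\frac{G}{|z-\zeta|+d^8}+d^{1/8}\int_I\|G(t)\|_{L^2(D)}\,dt.
\]

Now put
\[
\tilde G(t,z)=G(t,z)+\|G(t)\|_{L^2(D)}\,|z-P(t)|^{-7/8},\qquad z\in D.
\]
This function also belongs to $L^1$ in time with values in $L^2(D)$. For $t\in I$ and $z\in B_I$ we have $|z-P(t)|\le3d$ and $|z-\zeta|+d^8\le4d$. So the added term absorbs the error above, and \eqref{cost} holds with $\tilde G$. By lemma \ref{scales}, $P$ is constant.
\end{proof}

\section{Periodic shapes in plates of positive thickness}

In this section $\D$ is the unit disk or an annulus. We first check that the bending energy alone does not protect the $n$-wave isometries.

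\begin{proposition}\label{nobarrier}
For $n\ge3$, $\eta_n$ is not a $W^{2,2}$ local minimizer of $\mathcal B$ among isometries. It is joined to the saddle $xy$ by a $W^{2,2}$-continuous path of isometries along which $\mathcal B$ never increases.
\end{proposition}

\begin{proof}
By \eqref{comp}, every $W^{2,2}_{\rm loc}$ solution of $\det D^2\eta=-1$ on the whole plane restricts to an isometry. Its bending energy density is $2+(\Delta\eta)^2/(1-\nu)$. For the translates $\eta_n(z-a)$ this density is a constant independent of $a$. Move $a$ until $\D$ lies inside one sector. The function is then $xy-\lambda y^2$ plus an affine term, and both $\lambda$ and the affine term can be shrunk to zero. This is the required path.

For the first assertion, take $2n$ unit vectors $e_j$ in cyclic order, with angles $\phi_j\in(0,\pi)$ between neighbors, and put
\[
\eta(a+ue_j+ve_{j+1})=(-1)^juv\sin\phi_j,\qquad u,v\ge0.
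\]
This is a $C^{1,1}$ solution, with $(\Delta\eta)^2=4\cot^2\phi_j$ on the $j$-th sector. Start from $\eta_n$ and shift $a$ slightly along the bisector of a sector. The energy is unchanged, but two adjacent sectors now meet $\D$ in different areas $A_1\ne A_2$. Turning their common ray through an angle $\epsilon$ changes $\int(\Delta\eta)^2$ by $\pm4\epsilon(A_1-A_2)(\cot^2)'(\pi/n)+o(\epsilon)$. This is negative for one sign of small $\epsilon$.
\end{proof}

On the disk, theorem \ref{A} shows that every continuous path of isometries from $\eta_n$ to $xy$ has infinite length in $W^{2,2}$. We now transfer this obstruction to small positive thickness.

\begin{proof}[Proof of theorem \ref{C}]
Reparametrize each curve $D^2\eta^k$ with constant speed on $[0,1]$. The resulting curves are bounded and $M$-Lipschitz in $L^2$. By the Arzel\`a--Ascoli theorem in the weak topology, a subsequence converges weakly, for every parameter value, to an $M$-Lipschitz curve $D^2\eta_t$ from $D^2\eta'$ to $D^2\eta''$.

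The strains tend to zero in $L^2$, and the Hessian determinant is weakly continuous in the sense of distributions. So \eqref{comp} gives $\det D^2\eta_t=-1$ for every $t$. By theorem \ref{A} the multiplicities do not depend on $t$.

Consider a circle that avoids the branch points. By lemma \ref{hurwitz}(iii) and compactness, there is a fixed length such that every $\nabla\eta_t$ is injective on all arcs of that length. The loops that define the wave number then form a homotopy in $\mathbb C\setminus\{0\}$. Hence the wave number is constant.
\end{proof}

A branch point that stays in place forces waves all the way to the edge.

\begin{lemma}\label{waves}
Let $\eta$ be $\Lambda$-hyperbolic on the unit disk, with $m(\eta,0)=n-1$. For each $0<r<1$ there is $v\in\R^2$ such that the angular derivative of $\eta-v\cdot z$ changes sign at least $2n$ times on $|z|=r$. Moreover
\[
\int_{B_1}|D^2\eta|^2\ge\frac{4n^2}{\pi(1+\pi)^2}>\frac{n^2}{14}.
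\]
\end{lemma}

\begin{proof}
Assume $\nabla\eta(0)=0$. The image of a circle under a branched map is nowhere dense. So we can choose $v\notin\nabla\eta(\partial B_r)$ arbitrarily close to $0$. All local degrees are negative, and hence $\nabla\eta-v$ has winding number at most $1-n$ on $\partial B_r$. Then $e^{-i\theta}(\nabla\eta-v)$ has winding number at most $-n$. Its imaginary part is $r^{-1}\partial_\theta(\eta-v\cdot z)$, and the first assertion follows.

Next put $\Gamma(\theta)=e^{-i\theta}\nabla\eta(re^{i\theta})$, so that $e^{-i\theta}F_s=\Gamma+isr$. Each $F_s$ has countably many zeros. So for almost every $r$, the circle $\partial B_r$ contains no zero of $F_0$, and no zero of $F_s$ for almost every $s$. By proposition \ref{tilt}, the curve $\Gamma$ then winds at least $n$ times around almost every point of the segment from $-ir$ to $ir$. Hence $\operatorname{Im}\Gamma$ has total variation at least $4nr$.

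For almost every $r$, the closed curve $\nabla\eta(\partial B_r)$ has length at most $\ell=r\int|D^2\eta|\,d\theta$. It surrounds $0$, so $|\nabla\eta|\le\ell/2$ on the circle. Since $|\Gamma'|\le r|D^2\eta|+|\nabla\eta|$, we obtain $4nr\le(1+\pi)\ell$. The Cauchy--Schwarz inequality and integration in $r$ finish the proof.
\end{proof}

\begin{proof}[Proof of corollary \ref{Dcor}]
Suppose the statement is false. Then there are motions with $\tau_k\to0$ and $\eta^k(0)\to\eta_n$ in $L^2$, and times $T_k\le T$ at which the conclusion fails. By \eqref{KV},
\[
\sup_t\mathcal E_{\tau_k}(t)\le M\tau_k^2,\qquad\int_0^{T_k}\|\partial_tD^2\eta^k\|_{L^2}\,dt\le\sqrt{MT}.
\]
In particular $D^2\eta^k(0)\rightharpoonup D^2\eta_n$. After subtracting affine functions and passing to a subsequence, $\eta^k(T_k)$ converges to some $\eta''$, weakly in $W^{2,2}$ and uniformly.

Theorem \ref{C} gives $m(\eta'',0)=n-1$, so lemma \ref{waves} applies to $\eta''$. By lower semicontinuity, $\mathcal B[\eta^k(T_k)]>n^2/14$ for large $k$. There are also $2n$ points on $|z|=r$ at which the values of $\eta''-v\cdot z$ rise and fall strictly in alternation. This property persists under uniform convergence and gives $n$ crests. So the conclusion holds for large $k$, a contradiction.
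\end{proof}

\begin{remark}
Kelvin--Voigt motions exist for all initial data. After a linearized rigid motion, which changes neither $\gamma$ nor $D^2\eta$, we may work in the subspace of $\mathcal A$ where $\chi$, $\operatorname{curl}\chi$, $\eta$ and $\nabla\eta$ have mean zero. For fixed $\tau$, the dissipation in \eqref{KV} is a Riemannian metric on this space with polynomial coefficients. By the Korn and Poincar\'e inequalities it is uniformly coercive on bounded sets. The gradient flow of $\mathcal E_\tau$ is therefore an ordinary differential equation whose vector field is Lipschitz on bounded sets. Its solutions satisfy \eqref{KV} with equality. They are global because the sublevel sets of $\mathcal E_\tau$ are bounded.
\end{remark}

\section{Discussion}

Theorems \ref{A} and \ref{B} show that the positions and multiplicities of branch points are constants of the motion whenever the $L^2$ norm of the bending rate is integrable in time. The metric may change with time. So smooth growth cannot create or displace a branch point in such a motion, as long as the curvature stays negative. The motions of branch points through the material described in \cite{Y} are possible as continuous families of isometries, but at zero thickness they require infinite viscous dissipation.

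This gives a dynamical mechanism of the kind suggested at the end of \cite{GV12}. A thin viscoelastic disk retains an $n$-wave shape although no barrier in the bending energy protects it. By corollary \ref{Dcor}, the number of waves that can be sustained for a given time, stably under small perturbations with no symmetry, tends to infinity as $\tau\to0$. So does the bending content $\mathcal B$ of the sustained shapes. Both trends agree qualitatively with \cite{KVS}. On an annulus, theorem \ref{C} gives the corresponding conservation of the wave number.

Our results concern the persistence of a pattern. They do not say which pattern forms when a flat sheet first buckles, and they do not yield the measured law $n\sim\tau^{-1/2}$. They also rely on internal viscosity. An external drag alone does not control $\partial_tD^2\eta$.

Two questions remain. First, corollary \ref{Dcor} is proved by compactness and gives no rate for the lifetime of a pattern. It is natural to expect that the mobility of a branch point at positive thickness is set by the boundary layers along its lines of inflection, studied in \cite{GV12}, but we have not proved this. Second, the bound $\det D^2\eta\ge-\Lambda^2$ entered only through proposition \ref{holder}. We do not know whether theorem \ref{A} holds without it.

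\end{document}
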